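# The Quadratic Price of the Dictionary in PAC-Bayesian Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guedj and Robbiano analyze a Gibbs estimator for bipartite ranking with sparse additive scores. For $k$ active covariates and $M$ dictionary functions, their oracle inequalities have complexity of order $kM$, under a density assumption. We show that no design satisfies this assumption for polynomial or cosine dictionaries with $M\ge4$, and we determine what holds without it. The true complexity is $kM^2$, even under the uniform design. No choice of independent log-concave slabs avoids the extra factor $M$. In high dimension no temperature avoids it either: for the cosine dictionary, the worst-case excess risk of the best-tuned estimator is $\sqrt{kM^2/n}$, up to a logarithmic factor. Finally, an explicit prior built from random ties restores the complexity $kM$.

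## 1 Introduction

In bipartite ranking one learns, from binary labels, a score that places positive instances above negative ones. Empirical minimization of the pairwise risk over a class of Vapnik–Chervonenkis dimension $D$ has excess risk of order at most $\sqrt{D/n}$ [4]. The PAC-Bayesian alternative is to draw the score from a Gibbs posterior. Ridgway, Alquier, Chopin and Liang [14] proved oracle inequalities for linear scores. They assume that the ranking is a Lipschitz function of the direction of the coefficient vector, which is mild in their setting. Guedj and Robbiano [7] carried this density assumption over to additive scores on a dictionary of $M$ functions. All their sparse oracle inequalities rest on it, and their complexity term is essentially the number $kM$ of active coefficients.

We ask how far these inequalities can be pushed for the dictionaries they are meant for. The assumption turns out never to hold there, and its failure reflects a real limitation of the estimator. Some rankings are produced only by polynomials that are exponentially flat on an interval. Approximating such a ranking forces about $kM$ coefficients to be as small as $e^{-cM}$, so the prior gives it mass $e^{-ckM^2}$. We prove this for all log-concave slabs, convert it into risk lower bounds, and give matching oracle inequalities.

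Several limitations of PAC-Bayesian methods are known. Livni and Moran [10] show that PAC-Bayesian bounds can be vacuous for thresholds when the design is chosen against the algorithm, and they point out that their obstruction disappears for a fixed design. Inconsistency for specially built classes and priors is studied in [6, 18]. The need for prior mass on good predictors is analyzed in [12, 17], and the comparison with interpolating predictors that we use at very low temperature also appears in [17]. Here the design is uniform, the dictionary and prior are standard, an optimal score lies in the model, and the loss is determined up to a logarithm. We know of no earlier lower bound of this kind.

The exponent $M^2$ is related to the overcrowding estimates of Priya [13] and of Feldheim, Feldheim and Priya [5] for zeros of stationary Gaussian processes. Those results concern a given stationary law. Our prior may have any covariance, including one designed to favor overcrowding, so the hard ranking has to be built against it. The analysis of our new prior uses the sample compression argument of Littlestone and Warmuth [9]. Priors built from unlabeled points are also central in Catoni's transductive theory [3].

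Section 2 fixes the notation and Section 3 defines the priors. Section 4 states the results and Section 5 summarizes their scope. All proofs are in Section 6.

## 2 Notation

We observe $n\ge2$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in[0,1]^d\times\{\pm1\}$, and we set $\eta(\mathbf x)=\mathbb P[Y=1\mid\mathbf X=\mathbf x]$. Except in Proposition 1, **$\mathbf X$ is uniform**. Primes on random variables denote independent copies. The ranking risk and its empirical version are
$$L(s)=\mathbb P[(s(\mathbf X)-s(\mathbf X'))(Y-Y')<0],\qquad L_n(s)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1\{(s(\mathbf X_i)-s(\mathbf X_j))(Y_i-Y_j)<0\}.$$
For a score without ties, the excess risk is [4]
$$\mathcal E(s)=\mathbb E\big[|\eta(\mathbf X)-\eta(\mathbf X')|\,\mathbf 1\{(s(\mathbf X)-s(\mathbf X'))(\eta(\mathbf X)-\eta(\mathbf X'))<0\}\big].$$
Let $\Delta(s,\tilde s)$ be the probability that $s$ and $\tilde s$ order $\mathbf X,\mathbf X'$ in strictly opposite ways. Without ties, $|L(s)-L(\tilde s)|\le\Delta(s,\tilde s)$.

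The candidate scores are
$$s_\theta(\mathbf x)=\sum_{j=1}^d\sum_{l=1}^M\theta_{jl}\phi_l(x_j),\qquad\theta\ne0,\quad M\ge2.$$
We call $s_\theta$ plus any constant a *$k$-sparse score* if it involves at most $k$ covariates. We use two dictionaries:

* the *cosine* dictionary $\phi_l(x)=\sqrt2\cos(l\pi x)$, for which we put $u(x)=\cos\pi x$;
* the *Legendre* dictionary $\phi_l(x)=\sqrt{2l+1}\,P_l(2x-1)$, for which we put $u(x)=2x-1$.

Results hold for both unless stated otherwise. The $\phi_l$ are centered and orthonormal, $\sum_l\phi_l^2\le(M+1)^2$, and $\phi_l$ is a polynomial of degree $l$ in $u$. In particular $s_\theta$ has no ties almost surely.

The law $\nu$ of $U_j=u(X_j)$ is arcsine or uniform on $[-1,1]$. It is symmetric, with variance at most $1/2$. Its density is at least $1/\pi$ everywhere and at most $1/2$ on $[-3/4,3/4]$. It satisfies $\nu(E)\le\sqrt{|E|/2}$, where $|E|$ is Lebesgue measure.

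The two assumptions of [7] that concern us are the following.

**Assumption 1 (density).** There is $c>0$ such that, for all unit vectors $\theta,\theta'$,
$$\mathbb P[s_\theta(\mathbf X)\ge s_\theta(\mathbf X'),\ s_{\theta'}(\mathbf X)\le s_{\theta'}(\mathbf X')]\le c\|\theta-\theta'\|.$$

**Assumption 2 (margin, with $0\le\alpha\le1$).** There is $C$ such that $\Delta(s,\eta)\le C\,\mathcal E(s)^{\alpha/(1+\alpha)}$ for all $s$.

Elsewhere, $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the parameter $\beta$ below. Throughout, $K=kM^2$.

## 3 PAC-Bayesian estimators and their priors

Given a prior $\Pi$ and an inverse temperature $\delta\ge0$, the estimator $\hat s$ is drawn from
$$\hat\rho_\delta(\mathrm d\theta)=Z_\delta^{-1}e^{-\delta L_n(s_\theta)}\Pi(\mathrm d\theta),\qquad Z_\delta=\int e^{-\delta L_n}\,\mathrm d\Pi .$$
A model is a nonempty set $\mathbf m$ of covariates. We omit the empty model because the strict inequality in $L$ would give a constant score zero risk. Fix $\beta\in(0,1)$ and give $\mathbf m$ the probability $w_{\mathbf m}\propto\binom d{|\mathbf m|}^{-1}\beta^{|\mathbf m|M}$. Then $w_{\mathbf m}\ge(1-\beta)d^{-|\mathbf m|}\beta^{|\mathbf m|M}$, so that
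$$w_{\mathbf m}\ge e^{-b|\mathbf m|M}\quad\text{if }d\le2^M,\qquad b=\log\frac2{\beta(1-\beta)}.\tag{1}$$
Let $\Phi_{\mathbf m}(\mathbf x)=(\phi_l(x_j))_{j\in\mathbf m,\,l\le M}\in\mathbb R^D$, where $D=|\mathbf m|M$.

**The ball prior** $\Pi^{\rm ball}$ is the prior of [7]. Draw $\mathbf m$, then draw its $D$ coefficients uniformly from the Euclidean ball of radius 2.

**A prior with log-concave slabs** is the law of $\theta=(r_1\xi_1,\dots,r_d\xi_d)$. Here the $\xi_j\in\mathbb R^M$ are independent and have arbitrary log-concave densities. The $r_j$ are real random variables, not all zero, which may depend on $\xi$ in any way. The prior has a *common scale* if the nonzero $r_j$ are equal.

The ball prior is of this type, with standard Gaussian $\xi_j$ and a common scale. So are Gaussian and Laplace slabs with a spike at zero, for any decay of the variances and any model weights. The definition does not depend on the choice of polynomial basis.

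**The tie prior** $\Pi^{\rm tie}$ is defined as follows. Draw $\mathbf m$, and draw $D-1$ independent pairs $(\mathbf Z_i,\mathbf Z_i')$ of independent uniform points. Let $\theta$ be one of the two unit vectors of $\mathbb R^D$, chosen by a fair coin, such that
$$s_\theta(\mathbf Z_i)=s_\theta(\mathbf Z_i'),\qquad i=1,\dots,D-1.$$
These equations are almost surely linearly independent, because no fixed nonzero score has ties. This prior does not use the data.

## 4 Lower bounds and oracle inequalities

### 4.1 The density assumption

**Proposition 1.** *Let $\phi_1,\dots,\phi_M$, with $M\ge4$, be $C^3$ functions on a compact interval, one of which has a nonvanishing derivative. Then Assumption 1 fails for every law of $\mathbf X$ whose first coordinate lies in that interval.*

This covers the Legendre dictionary, the cosine dictionary after the change of variable $u$, and the 13-function dictionary implemented in [7]. Theorems 2, 4, 5 and 6 of [7] therefore apply to none of them.

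### 4.2 The cost of a log-concave slab

**Theorem 1.** *There are absolute constants $M_0,\varepsilon_0,c>0$ with the following property. Let $M\ge M_0$, $0<\varepsilon\le\varepsilon_0$ and $1\le k\le\min(d,2^M)$. For every prior $\Pi$ with log-concave slabs and a common scale, there is a $k$-sparse score $s^\star$ such that, for the noiseless labels $Y=\operatorname{sign}s^\star(\mathbf X)$,*
$$\Pi(\mathcal E\le\varepsilon)\le\varepsilon^{ckM^2}.$$
*Without a common scale, the same holds with the bound $\varepsilon^{cM^2}$.*

These distributions have $L(s^\star)=0$ and satisfy Assumption 2 for every $\alpha$, with $C=1$. The last assertion shows that a separate hyperprior on the scale of each covariate does not remove the square.

**Corollary 1.** *Let $M\ge M_0$ and $k\le d\le2^M$.*

*(i) For every prior with log-concave slabs and a common scale, some noiseless $k$-sparse distribution satisfies $\hat\rho_\delta(\mathcal E\le\varepsilon_0)\le e^{-cK}$ for all samples and all $\delta\le cK$.*

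*(ii) For the ball prior and each $\delta\ge K$, some noiseless $k$-sparse distribution satisfies, for every $n$, with probability at least $9/10$,*
$$\hat\rho_\delta\Big(\mathcal E\le c\,\frac K\delta\log\Big(e+\frac\delta K\Big)\Big)\le e^{-K}.$$

Theorems 2 and 4 of [7] have a remainder of order $kM/\delta$, up to logarithms. By (ii), no such remainder is valid once Assumption 1 is dropped, with or without the margin condition.

### 4.3 No temperature removes the cost

A very large $\delta$ might be expected to wash out the prior, and in practice [7] selects $\delta$ by cross-validation. The next result covers all temperatures at once, and hence every data-driven choice.

**Theorem 2.** *Take the cosine dictionary and the ball prior. There are $M_1,c>0$, depending only on $\beta$, with the following property. Let $M\ge M_1$, $kM^2\le n$ and $2n\le d\le2^M$. Then there is a distribution whose $\eta$ is a strictly increasing function of a $k$-sparse score and for which*
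$$\mathbb P\left[\ \sup_{\delta\ge0}\ \hat\rho_\delta\Big(\mathcal E\le c\sqrt{kM^2/n}\Big)\le e^{-kM^2}\right]\ge\frac9{10}.$$
*When $n=kM^2$, this distribution satisfies Assumption 2 with $\alpha=1$ and $C=\sqrt{32}$.*

The reason is that, as $\delta$ grows, the posterior fits the noise with irrelevant covariates before it can afford a good score.

### 4.4 Matching oracle inequalities and a better prior

**Theorem 3.** *Let $\theta\ne0$ be supported by a model $\mathbf m$ of size $k$, let $0<\varepsilon\le1$, and let $\mathcal A=\{\theta':\Delta(s_{\theta'},s_\theta)\le\varepsilon\}$. Then*
$$\Pi^{\rm ball}(\mathcal A)\ge w_{\mathbf m}(\varepsilon/8)^{2kM^2}\quad\text{if }k\le2^M,\qquad\qquad\Pi^{\rm tie}(\mathcal A)\ge w_{\mathbf m}(\varepsilon/14)^{2kM}.$$

Thus the exponent $kM^2\log(1/\varepsilon)$ of Theorem 1 is sharp in all three parameters.

**Theorem 4.** *Let $\eta$ be arbitrary, and let $\theta,\mathbf m,k$ be as in Theorem 3. Put $H=kM^2$ for the ball prior (with $k\le2^M$) and $H=kM$ for the tie prior. For all $\delta>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
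$$\mathcal E(\hat s)\le\mathcal E(s_\theta)+\frac\delta n+\frac{9H\log(e+\delta/H)+\log(1/w_{\mathbf m})+2\log(2/\gamma)}\delta .$$

Suppose that $d\le2^M$ and that $\gamma$ is fixed. At the temperature $\delta=\sqrt n$ of [7], and for $\sqrt n\ge K$, the bound for the ball prior matches Corollary 1(ii) up to a constant. With $\delta=\sqrt{nH\log n}$, the remainder is $O(\sqrt{H\log n/n})$. For the ball prior this matches Theorem 2 up to $\sqrt{\log n}$. For the tie prior it is smaller by a factor $\sqrt M$.

For example, take $k=1$, $n=M^2$ and $d=2n$ in Theorem 2. The ball prior has excess risk bounded away from zero at every temperature. On the same distribution, the tie prior achieves $O(n^{-1/4}\sqrt{\log n})$.

## 5 Conclusion

For the cosine dictionary, in the range of Theorem 2, the worst case over distributions with a $k$-sparse optimal score is as follows.

| Prior | $\log 1/\Pi(\mathcal E\le\varepsilon)$ | Excess risk at the best $\delta$, up to $\sqrt{\log n}$ |
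|---|---|---|
| Ball prior of [7] | $\asymp kM^2\log(1/\varepsilon)$ | $\asymp\sqrt{kM^2/n}$ |
| Log-concave slabs, common scale | $\gtrsim kM^2\log(1/\varepsilon)$ | not determined |
| Log-concave slabs, free scales | $\gtrsim M^2\log(1/\varepsilon)$ | not determined |
| Tie prior | $\lesssim kM\log(1/\varepsilon)$ | $\lesssim\sqrt{kM/n}$ |

The lower bounds concern a posterior draw that competes with scores on its own dictionary. They do not address the posterior mean, nor the Sobolev setting in which $\eta$ itself is additive. The constants $M_0$ and $M_1$ are large and were not optimized. The tie prior is easy to simulate, but we leave open whether its posterior can be sampled efficiently.

## 6 Proofs

We use the following classical facts. For the polynomial inequalities see [1, 2], and for the log-concave ones see [11, Section 5]. Below, $P$ is a real polynomial of degree at most $M$.

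**(Remez)** If $I$ is an interval and $E\subset I$, then $\sup_I|P|\le(4|I|/|E|)^M\sup_E|P|$. Since $\nu(E)\le\sqrt{|E|/2}$, this gives
$$\nu(|P|\le t)\ge p\quad\Longrightarrow\quad\sup_{[-1,1]}|P|\le(2/p)^{2M}t.\tag{2}$$

**(Bernstein)** If $|P|\le t$ on an interval of length $h$, then $|P|\le7^Mt$ at all complex points within distance $h$ of it. By Cauchy's formula, the $r$-th Taylor coefficient of $P$ at a point of the interval is at most $7^Mth^{-r}$ in absolute value.

**(Pólya)** If $Q$ is monic of degree $r\ge1$, then $|\{y\in\mathbb R:|Q(y)|\le a^r\}|\le4a$.

**(Log-concavity)** Marginals of log-concave laws are log-concave. A centered real log-concave variable with variance at most $\lambda^2$ exceeds $t\lambda$ in absolute value with probability at most $e^{1-t}$. An isotropic log-concave density on $\mathbb R^r$ is at most $2^{8r}r^{r/2}$.

Suppose that the covariance of a log-concave vector $\xi$ has $r$ eigenvalues at least $\lambda^2$. Projecting on their eigenvectors and multiplying the density bound by the volume of a ball gives
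$$\mathbb P[\|\xi\|\le t]\le(Ct/\lambda)^r.\tag{3}$$

### Proof of Proposition 1

Suppose that Assumption 1 holds. Taking $\theta=\theta'$ supported on the first covariate shows that $X_1$ has no atoms. Repeated halving gives nested closed intervals $I_i$, of length $O(2^{-i})$ and probability at least $2^{-i}$, which shrink to a point $z$.

Since $M\ge4$, some combination $f$ of the $\phi_l$ with unit coefficient vector has $f'(z)=f''(z)=f'''(z)=0$. Let $g$ be the dictionary element with nonvanishing derivative, and set
$$t_i=\frac{\sup_{I_i}|f'|}{\min|g'|}+8^{-i}=o(4^{-i}).$$
The functions $f\pm t_ig$ are strictly monotone on $I_i$, in opposite directions. For these two scores, the probability in Assumption 1 is at least $4^{-i}/2$. Their normalized coefficient vectors are at distance $O(t_i)$, which is a contradiction. ∎

### Proof of Theorem 1

All constants in this proof are absolute. Set
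$$J=1000,\qquad q=\lceil M/J\rceil,\qquad N=2\lfloor(M-1)/4\rfloor,\qquad h=\sqrt{2\varepsilon}/c_0,$$
where $c_0\le10^{-3}$ is fixed in Step 4. For $M_0$ large, we have $N\ge M/3$ and $3q+1\le N/64$. By decreasing $\varepsilon_0$, we may take $h\le1/12$ as small as needed.

**Step 1: coordinates.** Identify $\mathbb R^M$ with the polynomials in $u$ of degree at most $M$, modulo constants. Let $z_i=i/(2J)$ for $1\le i\le J$, and choose integers $1\le q_i\le q$ with sum $M$. Let $T_if$ be the vector of the first $q_i$ Taylor coefficients of $f'$ at $z_i$. By Hermite interpolation, $\|f\|_*^2=\sum_i\|T_if\|^2$ defines a Euclidean norm.

Distinct nodes are at least $1/(2J)$ apart. By induction on $r$, the divided differences of $f'$ of order $r$, on consecutive nodes repeated with their multiplicities, are at most $(4J)^r\|f\|_*$. Newton's formula then gives $|f'|\le(10J)^M\|f\|_*$ on the complex disc of radius 2. Cauchy's formula yields
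$$|f^{(r)}(z_i)|/r!\le C^M\|f\|_*\qquad(r\ge1).\tag{4}$$
In the other direction, Bernstein's inequality gives
$$\|f\|_*\le C^M\sup_{[-1,1]}|f|,\qquad\|T_if\|\le C^Mh^{-q}\sup_{[z_i,z_i+2h]}|f|.\tag{5}$$

**Step 2: choosing a covariate and a node.** In these coordinates, let $\lambda_j^2$ be the $q$-th largest eigenvalue of the covariance of $\xi_j$. Relabel the covariates so that $\lambda_1=\min_j\lambda_j$.

Let $W$ be spanned by $\mathbb E\xi_1$ and the top $q$ eigenvectors of the covariance of $\xi_1$, and let $R=\operatorname{dist}_*(\xi_1,W)$. A union bound over the remaining eigenvectors gives
$$\mathbb P[R>t\sqrt M\lambda_1]\le Me^{1-t}.\tag{6}$$
By Cauchy–Schwarz, the covariance of $(T_1\xi_1,\dots,T_J\xi_1)$ is at most $J$ times its block diagonal. So for some $i$, the covariance of $T_i\xi_1$ has at least $q/J$ eigenvalues that are at least $\lambda_1^2/J$. Fix this $i$, and write $z=z_i$ and $y=(u-z)/h$.

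**Step 3: the target.** Cut $I=[z+h,z+2h)$ into $N$ equal cells. Let $V$ be spanned by $W$ and the polynomials of degree less than $2q$, so that $\dim V\le N/64$. We claim that some $\sigma:I\to\{\pm1\}$, constant on cells, satisfies
$$|\{u\in I:\sigma(u)g(u)\le0\}|\ge h/8\qquad\text{for all }g\in V.\tag{7}$$

Draw the signs independently and uniformly, and take one point in each cell, at a common offset. By Sauer's lemma, the sets $\{g>0\}$ induce at most $(64e)^{N/64}$ patterns on these points. Call the offset bad if some $g\in V$ has $\sigma g>0$ at $3N/4$ points or more. By Hoeffding's inequality, this has probability at most $(64e)^{N/64}e^{-N/8}\le1/2$. By Fubini's theorem, some $\sigma$ has at most half of its offsets bad. Integrating over the other offsets gives (7).

Extend $\sigma$ by $-1$ to the left of $I$ and by $+1$ to its right. Let $Q(y)$ be the monic polynomial with simple zeros at the jumps of $\sigma$. It has the sign of $\sigma$ and degree at most $N+1$. With $a=10^{-3}$ and $y=(U_1-z)/h$, define
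$$s^\star=y^NQ(y)+\frac{a^{N+1}}k\sum_{j=2}^kU_j .$$
This is a $k$-sparse score, because $2N+1\le M$. As $N$ is even, the labels $Y=\operatorname{sign}s^\star$ have three properties.

* (a) $Y=-1$ if $y\le-1$, and $Y=1$ if $y\ge3$.
* (b) $Y=\sigma(U_1)$ for $U_1\in I$ outside a set of length $4ah$. This follows from Pólya's inequality.
* (c) If $|y|\le a^3$, then $Y=\operatorname{sign}(e(y)+\sum_{j=2}^kU_j)$ with $|e(y)|\le1/8$. Indeed, $k\le8^N$ gives $|e(y)|\le k\,a^{2N-1}3^{N+1}\le(72a)^N$.

**Step 4: the shape of a good score.** Let $s=s_\theta$ satisfy $\mathcal E(s)=L(s)\le\varepsilon$. It may involve any number of covariates. Since $s(\mathbf X)$ has no atoms, there is a threshold $t$ at which $\mathbb P[Y=1,s\le t]$ and $\mathbb P[Y=-1,s>t]$ take a common value $p$. Then $L(s)\ge2p^2$. After subtracting $t$ from $s$, we have
$$\mathbb P[Ys(\mathbf X)\le0]\le\sqrt{2\varepsilon}=c_0h.\tag{8}$$

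Write $s=f(U_1)+G$, where $G=\sum_{j\ge2}f_j(U_j)$. Move a constant between $f$ and $G$ so that the quartiles of $G$ are $\pm\chi$, with $\chi\ge0$. Thus
$$\mathbb P[G\le-\chi]\ge\tfrac14,\qquad\mathbb P[G\ge\chi]\ge\tfrac14,\qquad\mathbb P[|G|\le\chi]\ge\tfrac12 .$$
If (b) applies at $u\in I$ and $\sigma(u)f(u)\le\chi$, then the conditional error given $U_1=u$ is at least $1/4$. By (8), we therefore have $\sigma f>\chi$ on $I$ outside a set of length $(4a+4\pi c_0)h\le h/16$.

Let $R_f=\operatorname{dist}_*(f,W)$. Subtract from $f$ its projection on $W$, and truncate the Taylor expansion of the difference at $z$ below degree $2q$. By (4), this produces $g\in V$ with
$$|f-g|\le\omega:=C^Mh^{2q}R_f\quad\text{on }I.$$
Together with (7), this shows that
$$0\le\chi<\sigma f\le\omega\quad\text{on a subset of $I$ of length at least }h/16.\tag{9}$$
In particular $R_f>0$, so covariate 1 is active.

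By (9) and Remez's inequality, $|f|\le128^M\omega$ on $[z,z+2h]$. For $j\ge2$, Fubini's theorem shows that $f_j$ stays within $\chi\le\omega$ of some constant on a set of $\nu$-measure at least $1/2$. Using (2) and (5), we conclude that
$$\|T_if\|\le\zeta R_f,\qquad\|f_j\|_*\le\zeta R_f\quad(j\ge2),\qquad\text{where }\zeta=C^Mh^q.\tag{10}$$

Finally, at least $k'=\lceil(k-1)/2\rceil$ of the covariates $2,\dots,k$ are active in $s$. Suppose instead that $r>(k-1)/2$ of them are absent. Let $B$ be the sum of their $U_j$, and let $A$ be the sum of the others among $U_2,\dots,U_k$. Chebyshev's inequality gives $\mathbb P[|A|\le\frac34\sqrt r]\ge1/9$. Moreover,
$$p_0=\inf_{r\ge1}\mathbb P\big[B>\tfrac78\sqrt r\big]>0,$$
since every term is positive and the central limit theorem gives a positive limit.

Condition on all covariates except these $r$, which fixes $s$. If $|y|\le a^3$ and $|A|\le\frac34\sqrt r$, then by (c) each label has conditional probability at least $p_0$. The error in (8) is thus at least $2a^3p_0h/(9\pi)$. Choosing $c_0<2a^3p_0/(9\pi)$ gives a contradiction.

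**Step 5: the prior mass.** The inequalities (10) are homogeneous. Hence $\mathcal E\le\varepsilon$ implies $\|T_i\xi_1\|\le\zeta R$, whatever the $r_j$ are. Under a common scale, it also implies $\|\xi_j\|_*\le\zeta R$ for at least $k'$ indices $j\in\{2,\dots,k\}$.

Take $t=h^{-q/2}$ in (6). Since $q\ge M/J$, we have $C\sqrt{JM}\,\zeta t\le h^{q/4}$ once $h$ is below an absolute constant. By (3), independence and a union bound over sets of indices,
$$\Pi(\mathcal E\le\varepsilon)\le Me^{1-t}+2^k\big(h^{q/4}\big)^{q/J+qk'}\le Me^{1-t}+2^kh^{kq^2/(8J)}.$$
For small $h$, the first term is at most $h^{kM^2}$, because $t\ge h^{-M/(2J)}$ and $k\le2^M$. Since $h\le\varepsilon^{1/4}$ for small $\varepsilon$, the sum is at most $\varepsilon^{ckM^2}$.

Without a common scale, the condition on $T_i\xi_1$ alone gives the bound $Me^{1-t}+h^{q^2/(4J)}\le\varepsilon^{cM^2}$. ∎

### Proof of Corollary 1

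Part (i) follows from Theorem 1 with $\varepsilon=\varepsilon_0$, since $\hat\rho_\delta\le e^\delta\Pi$.

For (ii), take the distribution of Theorem 1 at accuracy $\varepsilon$. By (a), the score $U_1$ misorders a pair only if both points have $-1<y<3$. Hence $L(U_1)\le4h^2\le C\varepsilon$, and Markov's inequality gives $L_n(U_1)\le C\varepsilon$ with probability at least $9/10$.

By Markov's polynomial inequality, the vector $(\mathrm d\phi_l/\mathrm du)_{l\le M}$ has norm at most $2M^3$. So every coefficient vector of the model $\{1\}$ within distance $1/(2M^3)$ of $(1,0,\dots,0)$ ranks exactly as $U_1$ does. By (1), these vectors have prior mass at least $e^{-CM^2}$. Therefore
$$\hat\rho_\delta(\mathcal E\le\varepsilon)\le\exp\big(-cK\log(1/\varepsilon)+CK+C\delta\varepsilon\big).$$
Put $x=\delta/K\ge1$ and $\varepsilon=c'\log(e+x)/x$. Then $\log(1/\varepsilon)\ge\log\frac1{3c'}+\frac12\log(e+x)$, so the exponent is at most $-K$ for small $c'$. ∎

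### Proof of Theorem 2

We first measure how well irrelevant covariates fit the labels. Let $n_\pm$ be the numbers of labels equal to $\pm1$, and let $\ell_n=n_+n_-/(n(n-1))$. Below, $o(1)$ tends to zero as $M\to\infty$, uniformly in $n,d,k$ and the distribution.

**Lemma 1.** *In the setting of Theorem 2, suppose that $\eta$ depends on $k$ covariates and that $p=\mathbb P[Y=1]\in[3/8,5/8]$.*

*(i) With probability at least $0.95-o(1)$, we have $\Pi^{\rm ball}(L_n=0)\ge e^{-C_1n}$, where $C_1=31+257b$.*

*(ii) For every $A\ge1$ there is $\kappa=\kappa(A,\beta)\in(0,A^{-2}]$ such that, with probability $1-o(1)$, we have $\ell_n\ge1/5$ and*
$$\log Z_\delta\ge-\delta\ell_n+\kappa\delta^2/n-M\qquad\text{for all }0\le\delta\le An.$$

*Proof.* At least $n$ covariates are irrelevant. For a model $\mathbf m$ made of $r$ of them, put $D=rM$ and $\Phi_i=\Phi_{\mathbf m}(\mathbf X_i)$. These vectors are i.i.d., centered, isotropic and independent of the labels. The inequality $\cos^2x+\cos^22x\ge7/16$ gives $\sum_l\phi_l^2\ge\frac7{16}\lfloor M/2\rfloor$, so
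$$D/8\le\|\Phi_i\|^2\le2D.$$
As $L_n$ depends only on the direction of $\theta$, we may replace the uniform law on the ball by $\mathcal N(0,I_D)$.

(i) Take $r=\lceil256n/M\rceil$, which is at most $n$ for large $M$. Then $256n\le D\le257n$. Let $F_i$ be the length of the projection of $\Phi_i$ on the span of the other vectors. Given those vectors, $\mathbb EF_i^2\le n$, so $F_i$ has a median at most $\sqrt{2n}$.

Talagrand's convex distance inequality [16] implies that a convex 1-Lipschitz function of independent blocks, each ranging in a set of diameter $b_0$, exceeds its median by $t$ with probability at most $2e^{-t^2/(4b_0^2)}$. Here $b_0^2=8M$. Hence, outside an event of probability $2ne^{-n/(16M)}=o(1)$,
$$F_i\le2\sqrt{2n}\le\|\Phi_i\|/2\quad\text{for all }i.$$
On this event, each $e_i=\Phi_i/\|\Phi_i\|$ has squared distance at least $3/4$ from the span of the others. Their Gram matrix $\mathsf G$ is therefore invertible, with $(\mathsf G^{-1})_{ii}\le4/3$.

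Let $v$ be the shortest solution of $\langle v,e_i\rangle=3(\mathbf 1\{Y_i=1\}-p)$, $i\le n$. Then $Y_i\langle v,e_i\rangle\ge9/8$. Averaging over the labels,
$$\mathbb E\|v\|^2=9p(1-p)\operatorname{tr}\mathsf G^{-1}\le3n,$$
so $\|v\|^2\le60n$ with conditional probability at least $0.95$.

Let $\mathcal S=\{g:\max_i|\langle g,e_i\rangle|\le1\}$. Every $\theta\in v+\mathcal S$ has $L_n=0$. By Šidák's inequality [15], the Gaussian measure of $\mathcal S$ is at least the product of the measures of its $n$ slabs, and so at least $e^{-n}$. Since $\mathcal S$ is symmetric, shifting it by $v$ multiplies this measure by at least $e^{-\|v\|^2/2}\ge e^{-30n}$. With (1), this proves (i).

(ii) We have $\mathbb E\ell_n=p(1-p)\ge15/64$, so $\ell_n\ge1/5$ with probability $1-o(1)$. Condition on such labels. For $D\le n$, set
$$v=\frac1{2\sqrt n}\sum_iY_i\Phi_i,\qquad\rho=\mathcal N(v,I_D),$$
so that $\mathbb E\|v\|^2=D/4$.

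Consider a pair with different labels, say $Y_1=1$ and $Y_2=-1$. Let $e$ be the direction of $\Phi_1-\Phi_2$. Then $\langle v,e\rangle=B+S$, where
$$B=\frac{\|\Phi_1-\Phi_2\|}{2\sqrt n},\qquad S=\frac1{2\sqrt n}\sum_{i\ge3}Y_i\langle\Phi_i,e\rangle .$$
Exchanging $\Phi_1$ and $\Phi_2$ preserves $B$ and changes the sign of $S$. With $g$ an independent standard normal variable, a draw from $\rho$ therefore misorders the pair with probability
$$\mathbb P[S+g<-B]=\tfrac12-\tfrac12\,\mathbb P[|S+g|\le B].$$
We have $\mathbb E[S^2\mid\Phi_1,\Phi_2]\le1/4$ and $B\le\sqrt{2D/n}\le\sqrt2$. Restricting to $|S|\le1$ shows that the last probability is at least $c\,\mathbb EB$. Also $\mathbb EB^2=D/(2n)$, which gives $\mathbb EB\ge\sqrt{D/(8n)}$. Summing over pairs, we obtain
$$\mathbb E\int L_n\,\mathrm d\rho\le\ell_n-c_1\sqrt{D/n}$$
for an absolute $c_1>0$. The variable
$$\Gamma=\ell_n-\int L_n\,\mathrm d\rho-\frac{c_1\|v\|^2}{\sqrt{nD}}$$
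is at most 1 and has mean at least $\frac34c_1\sqrt{D/n}$. Call the model *useful* if $\Gamma\ge\frac12c_1\sqrt{D/n}$. This has probability at least $\frac14c_1\sqrt{D/n}$.

There are $\lfloor n/r\rfloor\ge nM/(2D)$ disjoint irrelevant models of size $r$, and they are independent given the labels. The probability that none is useful is at most $\exp(-c_1M\sqrt{n/D}/8)$. These bounds sum to $o(1)$ over the powers of two $r\le n/M$. We may thus assume that there is a useful model of each of these sizes.

Let $\kappa\le\min(A^{-2},4c_1^2)$ and $\delta\le An$. If $\kappa\delta^2/n<M$, Jensen's inequality and the symmetry $\theta\mapsto-\theta$ give $\log Z_\delta\ge-\delta\ell_n$, which suffices.

Otherwise, choose a useful model with $\kappa\delta^2/(2n)<D\le\kappa\delta^2/n$. This is possible because $\kappa\delta^2/n\le n$. Then $\delta c_1/\sqrt{nD}\ge1/2$. The Kullback–Leibler divergence of $\rho$ from $\mathcal N(0,I_D)$ is $\|v\|^2/2$, so Jensen's inequality and (1) give
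$$\log Z_\delta\ge-bD-\delta\!\int\! L_n\,\mathrm d\rho-\frac{\|v\|^2}2\ge-bD-\delta\ell_n+\delta\Gamma\ge-\delta\ell_n+\Big(\frac{c_1}2\sqrt{\frac\kappa2}-b\kappa\Big)\frac{\delta^2}n .$$
For small $\kappa$, the bracket is at least $\kappa$. ∎

We now prove the theorem. Fix $A=30(C_1+1)$ and the corresponding $\kappa$. Let $\varepsilon$ be a small constant, chosen below in terms of $\kappa$, and let $s^\star$ be given by Theorem 1. With $\tau=\sqrt{K/n}\le1$ and $F$ the distribution function of $s^\star(\mathbf X)$, define
$$\eta=\frac12+\frac\tau{16}\big(\operatorname{sign}s^\star+2F(s^\star)-1\big).$$
Then $|\eta-\frac12|\le\tau/8$, so Lemma 1 applies.

Let $L^\circ$ be the ranking risk for the noiseless labels $\operatorname{sign}s^\star$. Since $F(s^\star(\mathbf X))$ is uniform, two independent copies of it lie within $t$ of each other with probability at most $2t$. Consequently,
$$\mathcal E(s)\ge\frac\tau8\Big(L^\circ(s)+\int_0^\infty\big(\Delta(s,s^\star)-2t\big)_+\mathrm dt\Big)=\frac\tau8\Big(L^\circ(s)+\frac{\Delta(s,s^\star)^2}4\Big).$$
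This proves the assertion about Assumption 2. It also shows that the set $\mathcal G=\{\mathcal E\le\tau\varepsilon/8\}$ has prior mass at most $\varepsilon^{cK}$, and that $\Delta(s,s^\star)\le2\sqrt\varepsilon$ on $\mathcal G$.

For $s\in\mathcal G$, consider the U-statistic $x(s)=L_n(s^\star)-L_n(s)$. Its kernel $T$ satisfies $|T|\le1$, $\mathbb ET\le0$ and $\mathbb P[T\ne0]\le2\sqrt\varepsilon$. If $\varepsilon$ is small enough, then for all $\lambda\ge0$,
$$\mathbb Ee^{\lambda T}\le\min\big\{e^\lambda,\ 1+2\sqrt\varepsilon(e^\lambda-1-\lambda)\big\}\le e^{\kappa\lambda^2/12}.$$
Here the first bound is used for $\lambda\ge12/\kappa$ and the second for smaller $\lambda$.

Hoeffding [8] represents $x(s)$ as an average of means of $\lfloor n/2\rfloor\ge n/3$ independent copies of $T$. This gives $\mathbb Ee^{\lambda x(s)}\le e^{\kappa\lambda^2/(4n)}$. Hence $\mathbb P[x(s)>t]\le e^{-nt^2/\kappa}$ for $t>0$, and $\mathbb Ee^{nx(s)_+^2/(2\kappa)}\le2$. By Markov's inequality, with probability at least $0.98$,
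$$\Xi:=\int_{\mathcal G}e^{nx(s)_+^2/(2\kappa)}\,\mathrm d\Pi^{\rm ball}\le100\,\varepsilon^{cK}.$$
Since $\delta x\le\kappa\delta^2/(2n)+nx_+^2/(2\kappa)$, we have, for all $\delta\ge0$ simultaneously,
$$\int_{\mathcal G}e^{-\delta L_n}\,\mathrm d\Pi^{\rm ball}\le\Xi\,\exp\Big(-\delta L_n(s^\star)+\frac{\kappa\delta^2}{2n}\Big).\tag{11}$$

The U-statistic $\ell_n-L_n(s^\star)$ has mean $\frac12\mathbb E|\eta(\mathbf X)-\eta(\mathbf X')|\le\tau/8$ and variance $O(1/n)$. It is therefore at most $\tau/6$ with probability $1-O(1/K)$. For large $M$, this event, the bound on $\Xi$ and both events of Lemma 1 hold together with probability at least $9/10$. On their intersection, $L_n(s^\star)\ge1/30$.

If $\delta\le An$, then (11) and Lemma 1(ii) give
$$\hat\rho_\delta(\mathcal G)\le\Xi\exp\Big(M+\frac{\delta\tau}6-\frac{\kappa\delta^2}{2n}\Big)\le\Xi\exp\Big(M+\frac K{72\kappa}\Big).$$

If $\delta>An$, the integral in (11) is at most its value at $An$, which is at most $\Xi e^{-An/30+n/2}\le\Xi e^{-C_1n}$. Lemma 1(i) gives $Z_\delta\ge e^{-C_1n}$, so $\hat\rho_\delta(\mathcal G)\le\Xi$.

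For $\varepsilon$ small enough in terms of $\kappa$, both bounds are at most $e^{-K}$. ∎

### Proof of Theorem 3

*The ball prior.* Normalize $\|\theta\|=1$. Some component $f_j$ of $s_\theta$ is centered and has $L^2$ norm at least $k^{-1/2}$. Thus $f_j$ plus any constant has supremum norm at least $k^{-1/2}$. Conditioning on everything but $X_j$ and applying (2), we get
$$\mathbb P[|s_\theta(\mathbf X)-s_\theta(\mathbf X')|\le t]\le2(t\sqrt k)^{1/(2M)}.$$
Moving $\theta$ by at most $r$ within the model changes this difference by at most $2r\sqrt k(M+1)$. So $\mathcal A$ contains the ball of the model with center $\theta$ and radius
$$r=\frac{(\varepsilon/2)^{2M}}{2k(M+1)}.$$
This ball has prior mass at least $w_{\mathbf m}(r/2)^{kM}$. The claim follows from $4k(M+1)\le16^M$.

*The tie prior.* Put $D=kM$, $n_0=\lceil16/\varepsilon^2\rceil$ and $N=n_0D$. Let $V_1,\dots,V_N$ be independent copies of $\Phi_{\mathbf m}(\mathbf X)-\Phi_{\mathbf m}(\mathbf X')$. Almost surely, the cone
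$$\{\theta':\langle\theta',V_i\rangle\langle\theta,V_i\rangle\ge0\text{ for all }i\le N\}$$
contains $\theta$ and contains no line. It therefore has an extreme ray, which is orthogonal to $D-1$ of the $V_i$.

Each set of $D-1$ indices determines two unit normals, which we label by a fair coin. Each of these $2\binom N{D-1}\le2(en_0)^D$ candidates has the law $\Pi_{\mathbf m}$ of the tie prior given $\mathbf m$. At least one of them lies in the cone. Conditionally on its value, a candidate outside $\mathcal A$ lies in the cone with probability at most $e^{-\varepsilon(N-D)}$. Hence
$$1\le2(en_0)^D\big(\Pi_{\mathbf m}(\mathcal A)+e^{-\varepsilon(n_0-1)D}\big).$$
Now $\varepsilon(n_0-1)\ge15/\varepsilon\ge\log(4en_0)$. It follows that
$$\Pi_{\mathbf m}(\mathcal A)\ge\tfrac14(en_0)^{-D}\ge(\varepsilon/14)^{2D}.\qquad∎$$

### Proof of Theorem 4

The argument is the standard PAC-Bayesian one [3, 7, 14]. Hoeffding's inequality for U-statistics [8] gives $\mathbb Ee^{\pm\delta(L_n(s)-L(s))}\le e^{\delta^2/(2n)}$ for each $s$. Therefore
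$$\mathbb E\big[Z_\delta e^{\delta L(\hat s)}\big]=\mathbb E\int e^{\delta(L-L_n)}\,\mathrm d\Pi\le e^{\delta^2/(2n)}.$$
By Markov's inequality, with probability at least $1-\gamma/2$,
$$\delta L(\hat s)\le-\log Z_\delta+\frac{\delta^2}{2n}+\log\frac2\gamma .$$

Let $\rho$ be $\Pi$ conditioned on the set $\mathcal A$ of Theorem 3. Jensen's inequality gives
$$-\log Z_\delta\le\log\frac1{\Pi(\mathcal A)}+\delta\int L_n\,\mathrm d\rho .$$
By Jensen's and Markov's inequalities, with probability at least $1-\gamma/2$,
$$\delta\int L_n\,\mathrm d\rho\le\delta\big(L(s_\theta)+\varepsilon\big)+\frac{\delta^2}{2n}+\log\frac2\gamma .$$
Finally, Theorem 3 gives $\log(1/\Pi(\mathcal A))\le\log(1/w_{\mathbf m})+2H\log(14/\varepsilon)$. Combining these bounds with $\varepsilon=\min(1,H/\delta)$ completes the proof. ∎
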